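# Completing One Square Bounds Representational Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

For softmax models, Nielsen et al. (2026) proved that a small logit distance forces representations to be close to linearly related, both in mean canonical correlation and in a dissimilarity built from the identifiability class. We give simpler, self-contained proofs of both guarantees with the same constants. When the logits are expanded in canonical bases on the input side and the label side simultaneously, their squared distance splits into scalar quadratics. Completing the square then bounds embeddings and unembeddings in one step. The same identity yields a sharp joint bound, which contains the weighted form of the original theorem for models of different dimensions. The dissimilarity bound follows from label symmetry and a trace.

## 1 Introduction

A classifier's predictions do not determine its internal representations, since a change of basis in the last layer can be undone by the output weights. For a large family of softmax models this is the only ambiguity: under a diversity condition, equal predictions imply linearly equivalent representations (Khemakhem et al., 2020; Roeder et al., 2021). The approximate version is more delicate, because it fails when predictions are compared in KL divergence (Nielsen et al., 2025).

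Nielsen et al. (2026), cited below as N26, show that it holds for the *logit distance*. Their main result has two parts: a lower bound on mean canonical correlation (N26, Thm. 3.4) and an upper bound on the linear identifiability dissimilarity (N26, Thm. 3.9). To prove the first, they regress one model on the other, compute the spectrum of the whitened residual, and apply von Neumann's trace inequality. They do this separately for unembeddings and embeddings, in six lemmas, and then pass from moments to covariances. The second part uses a variance identity, a count of label subsets, and a singular value decomposition for each subset.

In this work, we ask how much of this is needed. Canonical correlation analysis (CCA) supplies bases in which two models interact one coordinate at a time. We observe that the products of the input bases and the label bases have the same property. The first part then reduces to the scalar inequality
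$$c^2-2tcc'+c'^2\ \ge\ (1-t^2)\,c^2 .$$

We make the following contributions:

- We prove the mean CCA bound for embeddings and unembeddings together, without regressions, projections or trace inequalities (§3.1).
- We derive from the same identity a sharp joint bound that implies the most general form of that result, N26, Thm. F.1 (§3.2).
- We prove the dissimilarity bound and its converse, reading off the constant from a trace (§3.3).
- We shorten the comparison with KL divergence and remove its logarithmic factor (§4).

No result of N26 is used in the proofs.

## 2 Preliminaries

We first fix the model family, the distance between distributions, and the bases in which we will compute.

**Model family.** Inputs $\mathbf x$ are drawn from a distribution $p_{\mathbf x}$ on $\mathcal X$, and $\mathbb E$ denotes expectation over $\mathbf x$. The label set $\mathcal Y$ has size $k$. A model consists of an embedding $\mathbf f:\mathcal X\to\mathbb R^m$ and an unembedding $\mathbf g:\mathcal Y\to\mathbb R^m$. Its logits and predictions are
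$$u(\mathbf x)_y=\mathbf f(\mathbf x)^\top\mathbf g(y),\qquad p(\cdot\mid\mathbf x)=\operatorname{softmax}(\mathbf u(\mathbf x)).$$
As in N26, unembeddings are centered: $\sum_y\mathbf g(y)=\mathbf 0$. Hence $\mathbf u(\mathbf x)$ is orthogonal to the all-ones vector $\mathbf 1\in\mathbb R^k$. Primes refer to a second such model, whose dimension $m'$ may differ from $m$. The logit distance is defined by
$$d_{\rm logit}^2=\mathbb E\,\|\mathbf u(\mathbf x)-\mathbf u'(\mathbf x)\|^2 ,$$
where the norm is Euclidean.

**Canonical bases.** Whenever we use CCA, the embeddings have finite second moments, as its definition requires. Let $F\subseteq L^2(p_{\mathbf x})$ be the span of the coordinate functions of $\mathbf f-\mathbb E\mathbf f$. Let $G\subseteq\mathbb R^k$ be the span of the coordinate functions of $\mathbf g$. Define $F'$ and $G'$ likewise.

CCA amounts to choosing orthonormal bases $(a_i),(a_i'),(b_j),(b_j')$ of $F,F',G,G'$ such that
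$$\mathbb E[a_ia'_l]=\rho_i\,\delta_{il},\qquad b_j^\top b'_n=\kappa_j\,\delta_{jn}, \tag{1}$$
where $(\rho_i)$ and $(\kappa_j)$ are nonincreasing sequences in $[0,1]$ (see App. B). These numbers are the canonical correlations of the embeddings and of the unembeddings. We set them to zero once either basis of a pair is exhausted. Their means are
$$m_{\rm CCA}(\mathbf f,\mathbf f')=\frac1m\sum_{i=1}^m\rho_i,\qquad m_{\rm CCA}(\mathbf g,\mathbf g')=\frac1m\sum_{j=1}^m\kappa_j .$$

Finally, write $\bar{\mathbf u}=\mathbf u-\mathbb E\mathbf u$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the logit covariance $\boldsymbol\Sigma=\mathbb E[\bar{\mathbf u}\bar{\mathbf u}^\top]$.

## 3 From Logit Distance to Representational Similarity

### 3.1 Completing a Square Bounds Mean CCA

We begin with the first part of the main result.

**Theorem 3.1** (N26, Thm. 3.4). *If $\mu_m>0$, then*
$$\min\big\{m_{\rm CCA}(\mathbf f,\mathbf f'),\ m_{\rm CCA}(\mathbf g,\mathbf g')\big\}\ \ge\ 1-\frac{d_{\rm logit}^2}{m\mu_m}.$$

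The complete proof is in App. C.1. It rests on one identity. If $c_{ij}$ and $c'_{ij}$ are the coefficients of $\bar{\mathbf u}$ and $\bar{\mathbf u}'$ in the products $a_ib_j$ and $a'_ib'_j$, then
$$\mathbb E\|\bar{\mathbf u}-\bar{\mathbf u}'\|^2=\sum_{i,j}(1-\rho_i^2\kappa_j^2)\,c_{ij}^2+\sum_{i,j}\big(c'_{ij}-\rho_i\kappa_jc_{ij}\big)^2. \tag{2}$$
Every row and every column of $(c_{ij})$ has squared norm at least $\mu_m$. Summing by rows gives the bound for embeddings, and summing by columns gives the bound for unembeddings. The second model needs no assumption on its rank or dimension.

### 3.2 The Same Identity Gives a Sharp Joint Bound

N26 also prove a finer statement that uses all the eigenvalues $\mu_i$. Eq. (2) gives the following strengthening of it (proof in App. C.2).

**Theorem 3.2.** *If $\mu_m>0$, then*
$$\sum_{i=1}^m\mu_i\,(1-\rho_i^2\kappa_i^2)\ \le\ d_{\rm logit}^2. \tag{3}$$
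*The statement also holds in uncentered form, where $F,F'$ are spanned by the coordinates of $\mathbf f,\mathbf f'$ and the $\mu_i$ are the eigenvalues of $\mathbb E[\mathbf u\mathbf u^\top]$.*

Using $\kappa_i\le1$ or $\rho_i\le1$ in the uncentered form gives the two inequalities of N26, Thm. F.1. Those inequalities allow each side of the model an error of $d_{\rm logit}^2$. Since
$$1-\rho_i^2\kappa_i^2=(1-\rho_i^2)+\rho_i^2(1-\kappa_i^2),$$
Eq. (3) shows that the two sides must share this allowance. In general, no better bound in terms of these quantities is possible (proof in App. C.3).

**Proposition 3.3.** *Suppose that $\mathbb E\mathbf f=\mathbf 0$, that $\mu_m>0$, and that $k$ and $\dim L^2(p_{\mathbf x})$ are at least $2m+1$. For any nonincreasing sequences $(\rho_i)_{i\le m}$ and $(\kappa_i)_{i\le m}$ in $(0,1]$, some second model of dimension $m$ has these canonical correlations and attains equality in (3).*

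### 3.3 Label Symmetry Bounds Representational Distance

The second part of the main result concerns the specific linear maps that arise in identifiability theory. Here $m'=m<k$. For a pivot $z\in\mathcal Y$ and an $m$-element set $\mathcal J\subseteq\mathcal Y\setminus\{z\}$, let $\mathbf L_{z,\mathcal J}$ be the matrix with columns $\mathbf g(y)-\mathbf g(z)$, $y\in\mathcal J$. Define $\mathbf L'_{z,\mathcal J}$ from $\mathbf g'$, with the same column order.

**Assumption 3.4.** *Every $\mathbf L_{z,\mathcal J}$ is invertible.*

This is part of the general position assumption of N26, and it is the only part we need.

**Definition 3.5** (N26, Def. 3.7). *Let $\mathbf A_{z,\mathcal J}=\mathbf L_{z,\mathcal J}^{-\top}\mathbf L_{z,\mathcal J}'^{\top}$, and let $\operatorname{avg}$ denote the uniform average over all pairs $(z,\mathcal J)$. The linear identifiability dissimilarity is given by*
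$$d_{\rm rep}^2=\operatorname{avg}\ \mathbb E\,\|\mathbf f(\mathbf x)-\mathbf A_{z,\mathcal J}\mathbf f'(\mathbf x)\|^2 .$$

**Theorem 3.6** (N26, Thm. 3.9 and App. I). *Under Assumption 3.4, let $\sigma_{\min}$ and $\sigma_{\max}$ be the smallest and largest singular values among all $\mathbf L_{z,\mathcal J}$. Then*
$$\sqrt{\frac{2m}{k-1}}\ \frac{d_{\rm logit}}{\sigma_{\max}}\ \le\ d_{\rm rep}\ \le\ \sqrt{\frac{2m}{k-1}}\ \frac{d_{\rm logit}}{\sigma_{\min}} .$$

In particular, $d_{\rm rep}$ vanishes exactly when $d_{\rm logit}$ does. The proof in App. D also explains the constant: a quadratic form of trace $2m$ is spread evenly over the $k-1$ dimensions of centered logits.

## 4 Applications: Distillation

**Narrow students.** Regard the first model as a teacher with $\mu_m>0$ and the second as a student with $m'<m$. Then $\rho_i=0$ for $i>m'$, so Theorem 3.2 gives $d_{\rm logit}^2\ge\sum_{i=m'+1}^m\mu_i$. Its uncentered form recovers the bound of N26 on the error that a narrow student must incur.

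**Students trained with KL divergence.** Let $d_{\rm KL}=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid\mathbf x)\,\|\,p'(\cdot\mid\mathbf x)\big)$. A single Taylor expansion compares it with the logit distance in both directions (proof in App. E).

**Proposition 4.1.** *We always have $2d_{\rm KL}\le d_{\rm logit}^2$. If both models assign probability at least $\tau>0$ to every label for almost every input, then*
$$d_{\rm logit}^2\le\frac2\tau\,d_{\rm KL}.$$

This implies N26, Thm. 3.3, where the constant is $4\log(\tau)^2/\tau$ for $\tau<1/3$. Combining it with §3 gives similarity guarantees in terms of KL divergence. The factor $1/\tau$ remains, so these guarantees are still weak when some labels are very unlikely.

## 5 Discussion and Conclusion

**Limitations.** **(i)** Theorems 3.1 and 3.6 are due to N26, and our contribution to them lies in the proofs. They still deteriorate when $\mu_m$ or $\sigma_{\min}$ is small. **(ii)** The two proofs depart from the originals to different degrees. Theorem 3.1 has a different argument. Theorem 3.6 passes through the same averaged identity as in N26, by a shorter route. **(iii)** Proposition 3.3 needs enough labels and inputs, and we do not determine the extremal cases in smaller spaces.

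**Comparison with subspace perturbation.** The shortest alternative we know for Theorem 3.1 is to adapt the projection argument from matrix perturbation theory (App. A). One projects away from the second model's subspace, bounds the norm of a product from below, and converts the norm of a projection into canonical correlations. This treats one side of the model, and must be applied again to the adjoint operator for the other. Eq. (2) treats both sides in one scalar computation, with the correlations present from the start. It also retains the products $\rho_i\kappa_j$, which a one-sided projection discards.

**Conclusion.** The mean CCA bound comes from completing a square in canonical bases, and the dissimilarity bound comes from a trace. The first computation also gives the exact trade-off between the misalignment of embeddings and that of unembeddings.

## A Additional Related Work

**Angles between subspaces.** Canonical bases go back to Jordan (1875) and Hotelling (1936). The construction in App. B is that of Björck and Golub (1973). Canonical correlations are cosines of principal angles, so Theorem 3.1 belongs to the family of $\sin\Theta$ theorems (Wedin, 1972). The projection argument described in §5 appears, for example, in Luo et al. (2020, Thm. 5). Picozzi (2026) applies it to the unembedding subspace of a softmax model, within the proof of a global identification theorem.

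**Singular value inequalities.** Inequality (5) below is a case of Horn's (1950) inequality for singular values of products, and its last step is Fan's (1949) maximum principle. We prove the case we need. Neither is used for Theorem 3.1 or Theorem 3.6.

**KL divergence and logits.** Expanding the log-partition function is standard, and N26 use its Hessian for the first inequality of Proposition 4.1. Conangla Planes (2026, App. A) uses the same expansion together with the comparison between a variance and a centered norm that appears in App. E. We claim no novelty for this technique.

## B Background on Canonical Bases

Take orthonormal bases of two finite-dimensional subspaces of a real inner product space, and form the matrix of inner products between them. Rotating the bases by the two orthogonal factors of its singular value decomposition makes this matrix diagonal, with nonnegative, nonincreasing entries. These entries are at most $1$ by Cauchy–Schwarz. This gives (1).

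If the covariances are invertible and we start from the whitened coordinates of $\mathbf f$ and $\mathbf f'$, the matrix of inner products is $\boldsymbol\Sigma_{\mathbf f\mathbf f}^{-1/2}\boldsymbol\Sigma_{\mathbf f\mathbf f'}\boldsymbol\Sigma_{\mathbf f'\mathbf f'}^{-1/2}$. Its singular values are the usual canonical correlations. The same applies to $\mathbf g$ and $\mathbf g'$ with a uniformly random label, because they are centered and the factors $1/k$ cancel. Without centering the embeddings, we obtain the moment-based correlations of N26, App. F.

## C Theoretical Material for Sections 3.1 and 3.2

### C.1 Proof of Theorem 3.1

*Proof.* Expressing the coordinates of each model in its canonical bases gives
$$\bar{\mathbf u}(\mathbf x)=\sum_{i,j}c_{ij}\,a_i(\mathbf x)\,b_j,\qquad \bar{\mathbf u}'(\mathbf x)=\sum_{i,j}c'_{ij}\,a'_i(\mathbf x)\,b'_j ,$$
where coefficients outside their index range are taken to be zero. Subtracting a mean cannot increase a second moment. Hence, by orthonormality and (1),
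$$d_{\rm logit}^2\ \ge\ \mathbb E\|\bar{\mathbf u}-\bar{\mathbf u}'\|^2=\sum_{i,j}\big(c_{ij}^2-2\rho_i\kappa_j\,c_{ij}c'_{ij}+c_{ij}'^{\,2}\big)\ \ge\ \sum_{i,j}(1-\rho_i^2\kappa_j^2)\,c_{ij}^2 . \tag{4}$$
The last step drops the squares $(c'_{ij}-\rho_i\kappa_jc_{ij})^2$. Keeping them gives (2).

Let $\mathbf C=(c_{ij})$, of size $\dim F\times\dim G$, and let $\mathbf B$ have the orthonormal columns $b_j$. Then $\boldsymbol\Sigma=\mathbf B\mathbf C^\top\mathbf C\mathbf B^\top$. Both dimensions of $\mathbf C$ are at most $m$ and $\mu_m>0$, so $\mathbf C$ is $m\times m$ with singular values $\sqrt{\mu_1},\dots,\sqrt{\mu_m}$. Each of its rows and columns is the image of a unit vector under $\mathbf C^\top$ or $\mathbf C$, and so has squared norm at least $\mu_m$.

The factor $1-\rho_i^2\kappa_j^2$ is at least $1-\rho_i$ and at least $1-\kappa_j$. Summing (4) by rows and by columns therefore gives
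$$d_{\rm logit}^2\ge\mu_m\sum_{i=1}^m(1-\rho_i),\qquad d_{\rm logit}^2\ge\mu_m\sum_{j=1}^m(1-\kappa_j).$$
Divide by $m\mu_m$. ∎

### C.2 Proof of Theorem 3.2

*Proof.* By (4) and $\sum_{i,j}c_{ij}^2=\sum_{i\le m}\mu_i$, it suffices to show that
$$\sum_{i,j=1}^m\alpha_i\beta_j\,c_{ij}^2\ \le\ \sum_{i=1}^m\alpha_i\beta_i\,\mu_i \tag{5}$$
for all nonnegative, nonincreasing sequences $\alpha,\beta$, and then take $\alpha_i=\rho_i^2$ and $\beta_j=\kappa_j^2$.

Both sides are bilinear in $(\alpha,\beta)$, and every such sequence is a nonnegative combination of sequences $(1,\dots,1,0,\dots,0)$. We may thus take $\alpha$ and $\beta$ of this form, with $s\ge1$ and $t\ge1$ ones. Transposing $\mathbf C$ if necessary, assume $s\le t$. The right side of (5) is then $\mu_1+\dots+\mu_s$.

Write $\mathbf C\mathbf C^\top=\mathbf O\operatorname{diag}(\mu_1,\dots,\mu_m)\mathbf O^\top$ with $\mathbf O$ orthogonal. The weights $w_l=\sum_{i\le s}O_{il}^2$ lie in $[0,1]$ and sum to $s$. The left side of (5) is at most
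$$\sum_{i\le s}(\mathbf C\mathbf C^\top)_{ii}=\sum_{l=1}^m\mu_lw_l=s\mu_s+\sum_{l=1}^m(\mu_l-\mu_s)w_l\ \le\ s\mu_s+\sum_{l\le s}(\mu_l-\mu_s)=\sum_{l\le s}\mu_l .$$

For the uncentered form, use $\mathbf u,\mathbf u'$ in place of $\bar{\mathbf u},\bar{\mathbf u}'$ here and in App. C.1. The first inequality in (4) becomes an equality, and every other step is unchanged. ∎

### C.3 Proof of Proposition 3.3

*Proof.* We have $\mathbf u=\bar{\mathbf u}$. A singular value decomposition of its coefficient matrix gives orthonormal bases $(a_i)$ of $F$ and $(b_i)$ of $G$ with $\mathbf u=\sum_{i\le m}\sqrt{\mu_i}\,a_ib_i$. By the dimension assumptions, these extend to orthonormal mean-zero functions $a_1,\dots,a_{2m}$ and orthonormal vectors $b_1,\dots,b_{2m}$ in $\mathbf 1^\perp$. For $i\le m$, put
$$a'_i=\rho_ia_i+\sqrt{1-\rho_i^2}\;a_{m+i},\qquad b'_i=\kappa_ib_i+\sqrt{1-\kappa_i^2}\;b_{m+i}.$$
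Let the second model have coordinate functions $f'_i=\sqrt{\mu_i}\,\rho_i\kappa_i\,a'_i$ and $g'_i=b'_i$.

Then (1) holds with the prescribed correlations, and both logit vectors have mean zero. Moreover, $c_{ij}=\sqrt{\mu_i}\,\delta_{ij}$ and $c'_{ij}=\rho_i\kappa_jc_{ij}$. The second sum in (2) vanishes, which gives equality in (3). ∎

## D Theoretical Material for Section 3.3: Proof of Theorem 3.6

*Proof.* Fix $\mathbf x$. Put $\mathbf e=\mathbf u(\mathbf x)-\mathbf u'(\mathbf x)$ and $\mathbf r_{z,\mathcal J}=\mathbf f(\mathbf x)-\mathbf A_{z,\mathcal J}\mathbf f'(\mathbf x)$. By the definition of $\mathbf A_{z,\mathcal J}$,
$$\mathbf L_{z,\mathcal J}^\top\mathbf r_{z,\mathcal J}=\mathbf L_{z,\mathcal J}^\top\mathbf f(\mathbf x)-\mathbf L_{z,\mathcal J}'^{\top}\mathbf f'(\mathbf x)=(e_y-e_z)_{y\in\mathcal J}.$$
The average squared norm of this vector is $\mathbf e^\top\mathbf M\mathbf e$, where $(\mathbf v_y)$ is the standard basis of $\mathbb R^k$ and
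$$\mathbf M=\operatorname{avg}\sum_{y\in\mathcal J}(\mathbf v_y-\mathbf v_z)(\mathbf v_y-\mathbf v_z)^\top .$$

Permuting the labels leaves $\mathbf M$ unchanged. It is therefore a combination of $\mathbf I$ and $\mathbf 1\mathbf 1^\top$, and acts as a scalar on the $(k-1)$-dimensional space $\mathbf 1^\perp$. Since $\mathbf M\mathbf 1=\mathbf 0$ and $\operatorname{Tr}\mathbf M=2m$, this scalar is $2m/(k-1)$. As $\mathbf e\in\mathbf 1^\perp$,
$$\operatorname{avg}\,\|\mathbf L_{z,\mathcal J}^\top\mathbf r_{z,\mathcal J}\|^2=\frac{2m}{k-1}\,\|\mathbf e\|^2 .$$
The expectation of the left side lies between $\sigma_{\min}^2d_{\rm rep}^2$ and $\sigma_{\max}^2d_{\rm rep}^2$, and that of the right side is $\frac{2m}{k-1}d_{\rm logit}^2$. ∎

## E Theoretical Material for Section 4: Proof of Proposition 4.1

*Proof.* Fix $\mathbf x$, let $p$ and $q$ be the predictions of the two models, and put $\mathbf e=\mathbf u(\mathbf x)-\mathbf u'(\mathbf x)$. Define
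$$\varphi(t)=\log\sum_yp_y^{1-t}q_y^t,\qquad \pi_t(y)=p_y^{1-t}q_y^t\exp(-\varphi(t)).$$
Then $\pi_t$ is a probability vector, $\varphi(0)=\varphi(1)=0$, and $\varphi'(0)=-\mathrm{KL}(p\|q)$. Since $\log(p_y/q_y)-e_y$ does not depend on $y$, we also have $\varphi''(t)=\operatorname{Var}_{y\sim\pi_t}(e_y)$. By Taylor's theorem, for some $t\in(0,1)$,
$$2\,\mathrm{KL}(p\|q)=\varphi''(t)=\min_{c\in\mathbb R}\sum_y\pi_t(y)\,(e_y-c)^2 .$$
Taking $c=0$ shows that this is at most $\|\mathbf e\|^2$.

Now suppose $p_y,q_y\ge\tau$ for all $y$. Convexity gives $\varphi(t)\le0$, so $\pi_t(y)\ge\tau$. The minimum is then at least $\tau\min_c\sum_y(e_y-c)^2$, which equals $\tau\|\mathbf e\|^2$ because $\sum_ye_y=0$. Taking expectations over $\mathbf x$ proves both inequalities. ∎
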